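# Forgetful Oracles: Error Credits against Quantum Queries to a Random Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error credits bound the failure probability of a program that uses an ideal hash function by charging for the entries of a lazily sampled table. An adversary that evaluates the hash function in superposition has no such table, and classical bounds can then fail completely. We show that one additional classical proof obligation suffices: the bound must survive an operation `forget`, which deletes a table entry that the program has not yet read.

Consider any finite game in which a classical program, possibly with secret state, makes $k$ hash calls and exchanges $r$ rounds of classical messages with an adversary making $q$ quantum queries. We prove that a classical, computationally unbounded adversary reproduces the outcome up to statistical distance $\eta$ with $\mathrm{poly}(q,k,r,1/\eta)$ calls to the forgetful oracle. Earlier generic lifting theorems for search games lose a factor exponential in $k$.

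The proof rests on a quantum adequacy theorem for credit invariants that hold even when the adversary sees the program's state. An initial credit $\varepsilon$ and an amortized price $c$ per sample give the bound $(\sqrt\varepsilon+(2q+k)\sqrt{2c})^2$, whose constant is optimal up to a factor of two. We apply these results to proofs in the Eris logic, to order-dependent bad events, and to Merkle commitments.

## 1 Introduction

Many error bounds rest on treating a hash function as a uniformly random function. Their proofs usually sample this function lazily and maintain an invariant on the resulting table.

The Eris logic of Aguirre et al. [2024] makes such arguments modular. It represents an error budget as a separation logic resource $↯(\varepsilon)$, which can be averaged over the outcomes of a sample or stored inside a data structure. Its main case studies give hash functions specifications of the form

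$$\{I * ↯(c)\}\ \ \mathsf{query}\ x\ \ \{I\},$$

with an amortized price $c$, and use them to verify Merkle trees against an adversary with a bounded number of hash evaluations.

A quantum adversary can evaluate a public hash function on a superposition of all its inputs [Boneh et al. 2011]. This can invalidate the bound as well as its proof. Yamakawa and Zhandry [2022] give a program whose failure probability is negligible against polynomially many classical queries and close to one against polynomially many quantum queries. Generic transfers of classical bounds do exist, but they lose a factor such as $(2q+1)^{2k}$ when the program makes $k$ hash calls [Yamakawa and Zhandry 2021]. This is prohibitive for a program that checks many Merkle paths.

In this paper we give a classical condition under which a bound transfers with polynomial loss.

***Forgetting.*** We let the classical adversary delete any entry that the program has not read, so that the next query at that point is sampled afresh. The additional proof obligation is

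$$\{I\}\ \ \mathsf{forget}\ x\ \ \{I\}.$$

It is often immediate. For example, deleting an entry cannot create a collision or an authentication path.

***Quantum adequacy for credits.*** The new obligation says that deleting an entry never increases the credit $\Phi$ that a state needs. A sample therefore increases $\Phi$ on every outcome, and by at most $c$ on average. It follows that the sample changes $\sqrt\Phi$ by at most $\sqrt c$ in root mean square. We show that this quantity controls the effect of a quantum query.

***Simulation via error credits.*** The best payoff of a classical adversary that pays $c$ per sample is itself a credit invariant. By duality, the adequacy theorem yields a classical simulator for games without secrets. A further reduction handles secret state. Thus, for query-bounded adversaries, *security with a forgetful oracle implies security with a quantum-accessible oracle*. This holds for search and decision games, with polynomially many rounds and hash calls, and with challenges that depend on the oracle.

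***Contributions.*** We prove:

- A simulation theorem with polynomial loss for all finite games with a classical program and classical messages (Theorem 5.2), and its consequence for Eris proofs (Corollary 5.4).
- A sharp quantum adequacy theorem for credit invariants on fully visible states (Theorem 3.2), and a simulation with quadratic loss in that setting (Theorem 5.1).
- A version of the adequacy theorem for random permutations, up to the error of the compressed permutation oracle (Theorem 6.5).

These results concern query-bounded adversaries without oracle-dependent advice. The simulators need not be efficient, so security that rests on computational assumptions is not transferred. Tolerating `forget` is a sufficient condition and not a necessary one. The proofs have not been mechanized.

***Outline.*** Section 2 defines games and oracles. Section 3 presents the credit rules and their adequacy theorem, and Section 4 applies them. Section 5 states the simulation theorems and their consequences. Section 6 contains the model and the proofs. Sections 7 and 8 discuss related and future work.

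## 2 Preliminaries and the Forgetful Oracle

Fix a finite set $X$ and a finite abelian group $Y$ of size $N$. A *table* is a partial function $X\rightharpoonup Y$. We write $D[x\mapsto y]$ for insertion and $D-x$ for deletion. The expectation $\mathbb E_y$ is over uniform $y\in Y$, and $\mathrm{TV}$ denotes total variation distance.

### 2.1 Games

**Definition 2.1 (Game).** A game is a finite tree with three kinds of internal node.

- A *coin node* has a probability distribution of full support on its children.
- A *hash node* $s$ has a point $x\in X$ and a child $s_y$ for each $y\in Y$.
- An *opponent node* has a message for the adversary and a child for each possible reply.

The root is an opponent node. No point is hashed twice on a path, since the game can remember earlier answers. The *outcome* of a play is the leaf it reaches.

Throughout, every path has at most $k$ hash nodes and at most $r$ opponent nodes. The table of values read on the way to a node $s$ is $L(s)$. A *payoff* is a function $g$ from leaves to $[0,1]$, typically the indicator of a set of *bad* leaves. A *turn* is the part of a play from a reply to the next opponent node or leaf.

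In *ordinary play*, the adversary acts only at opponent nodes and sees only their messages. In *open play*, it sees the current node and may act at every node before that node is resolved. An upper bound for open play also holds for ordinary play.

### 2.2 Quantum Adversaries

In the quantum experiment, a uniformly random $H:X\to Y$ answers the hash nodes. The adversary has a finite-dimensional workspace, initially independent of $H$. Depending on its classical record, it applies a quantum operation or measurement, replies, or makes a query

$$|x,z\rangle\mapsto|x,z+H(x)\rangle .$$

The query register also has an idle value on which a query does nothing. A *$q$-query adversary* takes a bounded number of steps and makes at most $q$ queries, whatever it observes. We assume $q,k\ge1$ and write $\mu_A$ for the distribution of outcomes against $A$.

### 2.3 The Forgetful Oracle

The classical experiment uses a table and a set of *pinned* points, both initially empty.

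```
query x  = if x is not in the table then table[x] := a uniform element of Y;
           return table[x]
hash x   = pin x; query x
forget x = if x is pinned then return false
           else (remove x from the table, if present; return true)
```

The game calls `hash`, so it always sees a consistent function. A *forgetful adversary* is a randomized classical strategy, with a bounded number of moves, that calls `query` and `forget`. Note that `forget` tells it whether a point is pinned.

Unpinned entries are *loose*. A *sample* is a call by the adversary to `query` at a point not in the table. An adversary has *capacity* $n$ if there are never more than $n$ loose entries.

## 3 Error Credits against Quantum Queries

We first present the rules and the adequacy theorem, whose proof is in Section 6.2. A *state* is a pair $(s,D)$ of a node and a table of loose entries, where $|D|\le q+1$ and $\operatorname{dom}D$ is disjoint from $\operatorname{dom}L(s)$.

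**Definition 3.1 (Credit invariant).** A credit invariant for $g$ with price $c\ge0$ is a function $\Phi$ from states to $[0,\infty)$ that satisfies the following rules.

| Rule | Applies when | Requirement |
|---|---|---|
| RAND | $s$ is a coin node with distribution $p$ | $\Phi(s,D)\ge\sum_{s'}p(s')\Phi(s',D)$ |
| REPLY | $s'$ is a child of the opponent node $s$ | $\Phi(s,D)\ge\Phi(s',D)$ |
| PIN | $s$ hashes $x$, and $D(x)=y$ | $\Phi(s,D)\ge\Phi(s_y,D-x)$ |
| LEAF | $s$ is a leaf | $\Phi(s,D)\ge g(s)$ |
| SAMPLE | $x\notin\operatorname{dom}(L(s)\cup D)$ and $\lvert D\rvert\le q$ | $\Phi(s,D)+c\ge\mathbb E_y\,\Phi(s,D[x\mapsto y])$ |
| FORGET | $x\in\operatorname{dom}D$ | $\Phi(s,D)\ge\Phi(s,D-x)$ |

Its *initial credit* is $\Phi(\mathrm{root},\emptyset)$.

These are the arithmetic obligations of a representation predicate that stores $↯(\Phi(s,D))$ in state $(s,D)$. In particular, RAND is the expectation-preserving sampling rule of Eris, and SAMPLE is an amortized specification.

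**Theorem 3.2 (Quantum adequacy).** *Suppose $g$ has a credit invariant with price $c$ and initial credit $\varepsilon$. Then every $q$-query quantum adversary $A$, in open or ordinary play, satisfies*

$$\mathbb E_{\mu_A}[g]\le\big(\sqrt\varepsilon+(2q+k)\sqrt{2c}\,\big)^2 .$$

***Sharpness.*** Let the adversary name a point $x$, and let the outcome be bad if $H(x)=0$. Take $\Phi$ to be $1$ if $L(s)\cup D$ contains the value $0$, and $0$ otherwise. The price is $1/N$, so the bound is $2(2q+1)^2/N$. On a large domain, Grover search achieves $(1-o(1))(2q+1)^2/N$ for $q=o(\sqrt N)$.

***The role of FORGET.*** The theorem is false without this rule. Yamakawa and Zhandry [2022] give one-message games, with $k$ polynomial in a security parameter, with the following property. Polynomially many quantum queries reach a bad leaf with probability close to one, while polynomially many ordinary classical queries do so with negligible probability.

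For such a game, let $\Phi(s,D)$ be the best probability of a bad leaf for an adversary of capacity $q+1$ that never forgets. This function satisfies the other five rules with $c=0$. The adversary takes at most $q+k+1$ samples, so the initial credit is negligible.

The rule also excludes some true bounds. For $N=2$, the event $H(1)=\dots=H(k)=0$ has probability $2^{-k}$ against any quantum adversary. A forgetful adversary brings it about with $2k$ samples in expectation.

## 4 Case Studies

The proofs in this section are entirely classical. We write $E=L(s)\cup D$ for the whole table. Whenever SAMPLE applies, $|E|\le q+k$.

### 4.1 Collision-Free Hash Functions

Let $\Phi$ be the indicator that $E$ contains a collision. This is a credit invariant with price $(q+k)/N$. Hence, in any game, the values read by the program are distinct except with probability

$$2(2q+k)^2(q+k)/N .$$

This recovers the cubic collision bound of Zhandry [2019]. The price is that of a full table, about twice the amortized price of Aguirre et al. [2024]. The reason is that a forgetful adversary can resample its most expensive entry indefinitely.

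### 4.2 Bad Events That Depend on the Order of Queries

Classical proofs often exclude events such as "an output equals an *earlier* input". Quantum queries do not sample entries in any definite order. Such arguments transfer nonetheless, provided that good histories remain good when entries are deleted.

**Proposition 4.1.** *Let $\mathcal G$ be a set of sequences of pairs $(x,y)$ that contains the empty sequence and is closed under taking subsequences. Suppose that for every $\sigma\in\mathcal G$ of length at most $q+k$ and every input $x$ not in $\sigma$,*

$$\Pr_y[\sigma\cdot(x,y)\notin\mathcal G]\le c .$$

*Then, against any $q$-query quantum adversary, the pairs read by the game can be ordered into a member of $\mathcal G$, except with probability $2c(2q+k)^2$.*

*Proof.* Let $\Phi$ be $0$ if some ordering of $E$ lies in $\mathcal G$, and $1$ otherwise. For SAMPLE, append the new pair to such an ordering. FORGET and LEAF follow from closure under subsequences. The other rules do not change $E$. ∎

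The ordering plays the role of ghost state, which $\Phi$ eliminates by minimization. The next example combines this device with RAND.

### 4.3 Merkle Commitments in Interactive Proofs

Consider a protocol with $\ell$ rounds. In each round the prover fixes a string $\pi_i\in Y^{2^h}$ and receives a public random challenge. The verifier then reads some positions of the strings and decides. Suppose no prover is accepted with probability above $\varepsilon$.

Take $X=Y^2$. Replace each string by the root of its Merkle tree of height $h$, and have the prover supply authentication paths at the end. Let $k$ bound the hash calls needed to check these paths.

**Proposition 4.2.** *A $q$-query quantum prover is accepted with probability at most $(\sqrt\varepsilon+(2q+k)\sqrt{2c})^2$, where $c=(3(q+k)+\ell)/N$.*

*Proof.* Suppose $i$ roots have been sent. Strings $\pi_1,\dots,\pi_i$ *explain* the state if $E$ is collision-free and every authentication path in $E$ to one of these roots agrees with the corresponding string. The *value* of an explanation is the best acceptance probability in the original protocol, given these strings and the challenges so far. Let $\Phi$ be the least value of an explanation, or $1$ if there is none. The initial credit is at most $\varepsilon$.

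Explanations survive FORGET and PIN. RAND holds because the value of a fixed explanation is the average of its values after the challenge. For REPLY, a collision-free table opens each position under a new root to at most one symbol. An explanation therefore extends to the new root, and its value does not increase. At an accepting leaf, every explanation has value $1$.

For SAMPLE, suppose the new output is not an existing output, half of an existing input, or a root. This excludes at most $3(q+k)+\ell$ values. The table remains collision-free. Moreover, no authentication path uses the new entry, since the output of its topmost occurrence would be a root or half of an existing input. So every explanation survives. ∎

## 5 Simulation via Error Credits

A credit invariant must hold in each state separately, so it cannot exploit the secrecy of a key. We now state theorems that transfer a classical bound however it was proved. Their proofs are in Sections 6.3 and 6.4.

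### 5.1 The Simulation Theorems

**Theorem 5.1 (Open simulation).** *For every game, every $q$-query quantum adversary $A$ in open play, and every integer $T\ge1$, there is a forgetful adversary $S$ in open play, with capacity $q+1$ and at most $T$ samples, such that*

$$\mathrm{TV}(\mu_A,\mu_S)\le 3(2q+k)/\sqrt T .$$

The quadratic dependence of $T$ on $q$ is necessary, since a forgetful adversary needs $\Omega(N)$ samples to find a zero with constant probability.

**Theorem 5.2 (Simulation).** *There is an absolute constant $\kappa$ with the following property. Let $m=q+k+r$ and $0<\eta<1$. For every game and every $q$-query quantum adversary $A$ in ordinary play, there is a forgetful adversary $S$ in ordinary play that makes at most $\kappa m^{12}/\eta^8$ calls to `query` and `forget` and satisfies*

$$\mathrm{TV}(\mu_A,\mu_S)\le\eta .$$

The bound does not depend on $X$, $Y$, or the length of the messages. We have not optimized the exponents. Since a leaf determines the whole path, $S$ reproduces the joint distribution of the transcript, the program's secrets, and the hash values that the program reads.

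**Corollary 5.3 (Lifting).** *Consider a family of games with $k$ and $r$ polynomial in a parameter $\lambda$. Suppose that every family of forgetful adversaries with polynomially many oracle calls reaches a bad leaf with probability at most $p(\lambda)+\mathrm{negl}(\lambda)$. Then the same holds for quantum adversaries with polynomially many queries.*

*Proof.* If a quantum adversary exceeds $p(\lambda)$ by $\lambda^{-a}$ infinitely often, apply Theorem 5.2 with $\eta=\lambda^{-a}/2$. ∎

### 5.2 Adequacy for Eris Proofs

We use only the standard rules of Eris and its adequacy theorem [Aguirre et al. 2024]: if $\vdash\{↯(\varepsilon)\}\,e\,\{\phi\}$ for a pure predicate $\phi$, then $e$ returns a value violating $\phi$ with probability at most $\varepsilon$.

Encode points, hash values, replies and messages as integers. A program $\mathsf{new}$ *implements* a game if it returns closures $\mathsf{query}$, $\mathsf{forget}$ and $\mathsf{step}$ that behave exactly as in Section 2. Here $\mathsf{step}\ a$ plays the reply $a$, runs one turn, and returns the next message or a final verdict $\mathsf{ok}$ or $\mathsf{bad}$. The implementation may use higher-order functions and state freely.

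**Corollary 5.4.** *Let $\mathsf{new}$ implement a game, and let $T\ge\kappa m^{12}/\eta^8$ be an integer. Suppose Eris proves that $\mathsf{new}\,()$, from the precondition $↯(\varepsilon)$, establishes an assertion $I(0)$ together with the triples*

$$\begin{aligned}
&\{I(j)*↯(c)\}\ \mathsf{query}\ x\ \{y.\ y\in Y*I(j+1)\}&&(j<T),\\
&\{I(j)*↯(c)\}\ \mathsf{forget}\ x\ \{b.\ b\in\mathbb B*I(j+1)\}&&(j<T),\\
&\{I(j)\}\ \mathsf{step}\ a\ \{v.\ v\in\mathbb Z\setminus\{\mathsf{bad}\}*I(j)\}&&(j\le T),
\end{aligned}$$

*for all $x$ and $a$. Then every $q$-query quantum adversary in ordinary play reaches a bad leaf with probability at most $\varepsilon+cT+\eta$.*

*Proof.* Take the simulator of Theorem 5.2 and fix its coins so as to maximize the probability of a bad leaf. The result is a finite decision tree, which we write as a client of $\mathsf{new}$ using nested conditionals. The client returns the final verdict, and returns $\mathsf{ok}$ on any unexpected value. Induction on the tree, with the bind and frame rules, proves from $↯(\varepsilon+cT)$ that the client does not return $\mathsf{bad}$. Now apply adequacy. ∎

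Here `forget` may be charged like a query. Only the sharper Theorem 3.2 needs it to be free.

### 5.3 Case Studies

***A hash ratchet.*** Let $X=\{0,1\}^\lambda$ and $Y=X^2$. The game draws a secret $s_0$ and computes $(s_i,o_i)=H(s_{i-1})$ for $i\le k$. It reveals $s_k$ together with either the outputs $o_i$ or fresh random strings, and the adversary must tell which.

Both experiments agree with one in which all $s_i$ and $o_i$ are independent of the oracle, until two states coincide or an oracle call names one of $s_0,\dots,s_{k-1}$. With $T$ calls this has probability at most $(Tk+(k+1)^2)/2^\lambda$. This usual argument treats `forget` exactly like `query`, so Corollary 5.3 gives quantum indistinguishability for polynomial $k$.

***Adversarial nonces.*** In some games forgetting adds no power. Given a game $G$, let $G^R$ obtain a nonce $\rho\in\{1,\dots,R\}$ from the adversary before each hash node, and hash $(x,\rho)$ in place of $x$. Nonces are used nowhere else, and we record only the leaf of $G$.

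**Corollary 5.5.** *Let $R>T$. In open play of $G^R$, every $q$-query quantum adversary is simulated within distance $3(2q+k)/\sqrt T$ by a classical adversary that makes $T$ queries and never forgets.*

*Proof.* Run the simulator $S$ of Theorem 5.1. Answer each of its samples at $(x,\rho)$ by querying $(x,\rho')$, for a nonce $\rho'$ not yet used with $x$. When $S$ submits $\rho$, first run its actions at the ensuing hash node. Then submit the nonce that currently represents $(x,\rho)$, or an unused nonce if that entry is absent. At most $T+1$ nonces are needed for each $x$, and the leaf of $G$ has the same distribution. ∎

## 6 Semantic Model and Soundness

### 6.1 The Compressed Oracle

We use the representation of Zhandry [2019]. Each $x\in X$ has a register with orthonormal basis $|\bot\rangle$ and $|y\rangle$ for $y\in Y$. Basis vectors of the product of these registers are tables. Put

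$$u=N^{-1/2}\sum_y|y\rangle,\qquad v=u-|\bot\rangle,\qquad C=1-vv^\dagger .$$

The unitary $C$ exchanges $u$ and $|\bot\rangle$. We write $C_x$ for its action on register $x$. A vector is *valid* if every register lies in $u^\perp$.

Let $O_x$ add the content of register $x$ to the adversary's answer register, and do nothing on $\bot$. Define

$$Q_x=C_xO_xC_x,\qquad K_{x,y}=|\bot\rangle\langle y|_x\,C_x .$$

We refine the adversary's operations into single Kraus operators. Each classical history, or *branch*, then carries an unnormalized vector.

**Lemma 6.1.** *Start every register in $|\bot\rangle$. Implement a hash node at $x$ with answer $y$ by $K_{x,y}$. Implement a query, controlled on $x$, by adding the recorded value if $x$ has been hashed, and by $Q_x$ otherwise. Then the squared norm of each branch is its probability in the quantum experiment. These operations preserve validity and, on valid vectors, total squared norm. After $t$ queries, only tables with at most $t$ entries occur.*

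*Proof.* Start every register in $u$, use $O_x$ for queries, and measure register $x$ at a hash node. By deferred measurement, this is the quantum experiment. A measured register stays constant, so it can be replaced by its recorded value and reset. Conjugating the other registers by $C$ gives the stated description, since $C$ maps the span of the $|y\rangle$ onto $u^\perp$. A query at $x$ changes only register $x$. ∎

The next lemma concerns a single register.

**Lemma 6.2.** *If $f$ is a real diagonal operator, then*

$$\|fC-Cf\|\le\sqrt{2\,\mathbb E_y\,(f(y)-f(\bot))^2}.$$

*Proof.* Let $w=(f-f(\bot))v$, so that $\|w\|^2=\mathbb E_y(f(y)-f(\bot))^2$. We have $fC-Cf=vw^\dagger-wv^\dagger$. Both vectors are real, so this operator is unchanged when $w$ is replaced by its component $w'$ orthogonal to $v$. Its norm is then $\|v\|\|w'\|\le\sqrt2\,\|w\|$. ∎

### 6.2 Proof of Quantum Adequacy

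Put $\gamma=\sqrt{2c}$, and define the diagonal operator $f_s|D\rangle=\sqrt{\Phi(s,D)}\,|D\rangle$.

Suppose $x\notin\operatorname{dom}(L(s)\cup D)$ and $|D|\le q$. Write $a=\Phi(s,D)$ and $b_y=\Phi(s,D[x\mapsto y])$. FORGET gives $b_y\ge a$, and SAMPLE then gives

$$\mathbb E_y\big(\sqrt{b_y}-\sqrt a\big)^2\le\mathbb E_y(b_y-a)\le c .$$

The operators $f_s$ and $C_x$ both preserve the block spanned by $|D\rangle$ and the vectors $|D[x\mapsto y]\rangle$. These blocks are mutually orthogonal. Lemma 6.2 therefore gives

$$\|f_sC_x\psi\|\le\|f_s\psi\|+\gamma\|\psi\| \tag{1}$$

whenever the tables in $\psi$ have at most $q$ entries outside $x$. The same holds when $x$ is controlled by the query register, because this is another orthogonal direct sum. By Lemma 6.1, inequality (1) applies to every use of $C$ in the experiment.

Split each query into the three steps $C$, $O$, $C$. Split each hash node into $C$ followed by the readout $|\bot\rangle\langle y|$. Every step other than $C$ turns a vector $\psi$ at a node $s$ into vectors $\psi_i$ at nodes $s_i$ such that

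$$\sum_i\|\psi_i\|^2=\|\psi\|^2,\qquad \sum_i\|f_{s_i}\psi_i\|^2\le\|f_s\psi\|^2 . \tag{2}$$

Indeed, the adversary's operations and $O_x$ commute with $f_s$. Coin nodes and replies satisfy (2) by RAND and REPLY. A readout satisfies it by PIN, since validity leaves no $\bot$ component in register $x$ after $C_x$.

Let $W$ be the contribution of a branch and its continuations to the expected payoff. We claim that if at most $n$ uses of $C$ remain, then

$$\sqrt W\le\|f_s\psi\|+n\gamma\|\psi\| .$$

We argue by backward induction. At a leaf, the claim follows from LEAF. At a use of $C$, it follows from (1). At any other step, Minkowski's inequality and (2) give

$$\sqrt W\le\Big(\sum_i\big(\|f_{s_i}\psi_i\|+n\gamma\|\psi_i\|\big)^2\Big)^{1/2}\le\|f_s\psi\|+n\gamma\|\psi\| .$$

At the root, $\|\psi\|=1$, $\|f_s\psi\|=\sqrt\varepsilon$ and $n=2q+k$. This proves Theorem 3.2. ∎

### 6.3 From Credits to a Simulator

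We now prove Theorem 5.1. Put $c=1/T$ and $\beta=(2q+k)\sqrt{2c}$. Let $S$ range over forgetful adversaries of capacity $q+1$ in open play. For a payoff $g$, define

$$\Phi_g(s,D)=\sup_S\ \mathbb E\big[g-c\cdot(\text{number of samples})\big],$$

where play starts in the state $(s,D)$.

This function takes values in $[0,1]$, since the adversary may decline to sample. It is a credit invariant with price $c$: each rule describes one available first move, followed by nearly optimal play.

Theorem 3.2 gives $\sqrt{\mathbb E_{\mu_A}g}\le\sqrt{\Phi_g(\mathrm{root},\emptyset)}+\beta$. Both square roots are at most $1$, so

$$\mathbb E_{\mu_A}g-\Phi_g(\mathrm{root},\emptyset)\le2\beta .$$

Writing $\tau_S$ for the expected number of samples, we have shown that

$$\sup_g\ \inf_S\ \big(\mathbb E_{\mu_A}g-\mathbb E_{\mu_S}g+c\tau_S\big)\le2\beta .$$

The payoffs form a compact convex set. The pairs $(\mu_S,\tau_S)$ form a convex set, since adversaries can be mixed. The expression is affine in each argument. By the minimax theorem [Sion 1958] we may exchange the two quantifiers, which gives

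$$\inf_S\ \big(\mathrm{TV}(\mu_A,\mu_S)+\tau_S/T\big)\le2\beta<3(2q+k)/\sqrt T .$$

Choose $S$ for which the sum is below the right-hand side. Modify it to stop sampling, and to finish arbitrarily, when it would exceed $T$ samples. By Markov's inequality, this changes $\mu_S$ by at most $\tau_S/T$. ∎

### 6.4 Secret State

To prove Theorem 5.2, we give the game and the adversary separate oracles, and make them agree at the points that the game is likely to use. This produces an open game. We simulate the adversary there and then merge the oracles again. Fix

$$\delta=\eta^2/(64m^3).$$

***The split experiment.*** There are two tables with disjoint domains, a published table $B$ and a private table $P$. When the game hashes $x$, it receives $B(x)$ if this is defined. Otherwise it receives a fresh uniform value, which is stored in $P$. The adversary queries a separate random oracle $H^*$, overridden by $B$.

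A mediator can *publish* a point $x\notin\operatorname{dom}B$. If $x\in\operatorname{dom}P$, the entry moves from $P$ to $B$, and the publication is *old*. Otherwise $H^*(x)$ is read classically and added to $B$, and the publication is *new*.

The *view* $V$ lists the messages, replies and publications so far, including the kind and value of each publication. Let $\omega$ be the game's path so far and $\alpha$ the adversary's classical record. Let $w(\omega,V)$ be the product of the probabilities of the coins and private answers on $\omega$, or $0$ if $\omega$ is inconsistent with $V$.

Represent $H^*$ as in Lemma 6.1. The operators applied to the quantum registers depend only on $V$ and $\alpha$, so each branch carries a vector of the form

$$\sqrt{w(\omega,V)}\ \psi_{V,\alpha}. \tag{3}$$

Hence, between turns, the conditional distribution of $\omega$ given $(V,\alpha)$ is proportional to $w(\omega,V)$. It is determined by $V$ and does not depend on the adversary.

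***The mediator.*** It runs twice at each opponent node, with a different random set $Z$ each time.

1. Before the adversary acts, $Z$ is the set of points hashed so far.
2. After the adversary has chosen its reply, $Z$ also contains the points that the coming turn would hash if $B$ stayed as it is.

In each phase, as long as some $x\notin\operatorname{dom}B$ has $\Pr[x\in Z\mid V]>\delta$, the mediator publishes the least such $x$ and updates $V$. This terminates because $X$ is finite. It ensures two properties.

- **(L1)** While the adversary acts, $\Pr[x\in\operatorname{dom}P\mid V]\le\delta$ for every $x$.
- **(L2)** When a turn starts, each $x\notin\operatorname{dom}B$ is hashed during that turn with conditional probability at most $\delta$.

**Lemma 6.3.** *The outcome of the split experiment is within distance $\eta/4$ of $\mu_A$.*

*Proof.* Call each query and each hash node an *access*. Besides the split rules above, consider the following *real* rules. A query uses the stored value on all of $\operatorname{dom}(B\cup P)$, and $Q_x$ elsewhere. A hash node at $x\notin\operatorname{dom}B$ applies $K_{x,y}$ and stores $(x,y)$ in $P$. The mediator remains the same function of the view.

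Under the real rules, Lemma 6.1 gives the original experiment with some additional classical reads of $H$. These reads do not affect the outcome. Under either set of rules, each step is an isometry from valid vectors to the direct sum of the valid vectors of the successor branches.

Let $\Psi_j$ be the direct sum of all final branch vectors when the first $j$ accesses use the split rules and the later ones use the real rules. The processes defining $\Psi_{j-1}$ and $\Psi_j$ differ only at the $j$th access. So $\|\Psi_j-\Psi_{j-1}\|^2$ is the sum, over split branches arriving at their $j$th access, of the squared norm of the difference between the two rules. We bound these terms summed over all $j$.

For a query on a vector $\psi$, the rules agree unless the query point lies in $\operatorname{dom}P$. The squared difference is at most $4\|\Pi_P\psi\|^2$, where $\Pi_P$ projects onto such query points. By (3) and (L1), summing over $\omega$ gives at most $4\delta$ times the probability of $(V,\alpha)$. All queries together thus contribute at most $4q\delta$.

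For a hash node at $x\notin\operatorname{dom}B$, the split rule multiplies by $N^{-1/2}$ in each branch $y$. This agrees with $K_{x,y}$ when register $x$ holds $\bot$. The squared difference is at most $4\|n_x\psi\|^2$, where $n_x$ projects onto the other contents of that register. We have $\sum_x\|n_x\psi\|^2\le q\|\psi\|^2$, and $\psi_{V,\alpha}$ is constant during a turn. By (L2), all turns together contribute at most $4rq\delta$.

The triangle and Cauchy–Schwarz inequalities now give

$$\|\Psi_{q+k}-\Psi_0\|\le\sqrt{(q+k)\cdot4q(r+1)\delta}\le2\sqrt{m^3\delta}=\eta/4 .$$

The distance between two unit vectors bounds the distance between their outcome distributions. ∎

We must also bound the number of publications. This needs an argument, because the adversary can bias the newly published values and so redirect the coming turn.

**Lemma 6.4.** *The expected number of publications in the split experiment is at most $m^3/\delta$.*

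*Proof.* Consider $M=\mathbb E\big[\,|Z\cap\operatorname{dom}B|\ \big|\ V\big]$, which lies in $[0,k]$. The adversary's quantum operations leave $M$ unchanged. A reply only enlarges $Z$. A turn preserves $M$ in expectation.

Now condition on $(V,\alpha)$ just before $x$ is published. Let $p>\delta$ be the probability that $x\in Z$, and $\theta$ the probability that the publication is new. Let $p_0\le\min(p,\theta)$ be the probability of both events. Put

$$d=\|n_x\psi_{V,\alpha}\|^2/\|\psi_{V,\alpha}\|^2 .$$

If a newly published value were uniform, it would merely sample in advance what the game would otherwise sample later. The distribution of $Z$ would be unchanged, and $M$ would increase by $p$ in expectation.

The actual value is independent of $\omega$, given that the publication is new. After $C_x$, register $x$ has squared overlap $1-d$ with $u$, so the value is within distance $\sqrt d$ of uniform. The game's run does not depend on this value until it hashes $x$, and the count $|Z\cap\operatorname{dom}B|$ lies in $[0,k]$. The bias therefore costs at most $kp_0\sqrt d$. Using $k\sqrt d\le(1+k^2d)/2$, the expected increase of $M$ is at least

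$$p-kp_0\sqrt d\ \ge\ \frac\delta2-\frac{k^2}2\,\theta d . \tag{4}$$

Next consider the expected number of registers that do not hold $\bot$. It starts at $0$ and is never negative. A query increases it by at most $1$. This publication decreases it by $\theta d$, because $K_{x,y}$ resets register $x$. The other steps preserve it on average. Hence $\mathbb E\sum\theta d\le q$, where the sum is over publications.

Summing (4) and using $M\le k$ bounds the expected number of publications by $(2k+k^2q)/\delta\le m^3/\delta$. ∎

***Passing to an open game.*** Put $n=\lceil4m^3/(\delta\eta)\rceil$. Define a game $G^*$ whose nodes are the views of the split experiment.

- The kind of a publication, and its value if it is old, are chosen at a coin node.
- The value of a new publication is read at a hash node.
- A reply is chosen at an opponent node.
- An entire turn is one coin node, which produces the next message or the final leaf.

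The coin distributions are the conditional distributions determined by $w$. We cut the game off at a leaf "abort" if it attempts more than $n$ publications.

By (3), the split experiment up to this cutoff is a play of $G^*$ by a $q$-query adversary. That adversary runs $A$ and overrides its oracle by $B$, using the idle query value on $\operatorname{dom}B$. By Lemma 6.4, the cutoff has probability at most $\eta/4$.

The game $G^*$ has at most $n$ hash nodes on each path. Apply Theorem 5.1 with $T=\lceil144(2q+n)^2/\eta^2\rceil$. Together with Lemma 6.3, this gives a forgetful adversary $S^*$ for $G^*$, with capacity $q+1$ and at most $T$ samples, whose outcome is within $3\eta/4$ of $\mu_A$. Since play is open, we may assume that $S^*$ only samples absent points and forgets loose entries.

***Merging the oracles.*** We construct $S$ for ordinary play of the original game. It runs $S^*$ and the mediator internally, and sends its reply when $G^*$ resolves a turn. It marks each loose entry of $S^*$ as *real* or *virtual*.

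- When $S^*$ samples $x$, $S$ calls `forget x` to test whether $x$ is pinned. If it is, $S$ draws a uniform value itself and marks the entry virtual. Otherwise it calls `query x` and marks the entry real.
- When $S^*$ forgets an entry, $S$ discards it, and calls `forget` if it was real.
- When the mediator publishes $x$, the publication is new if $x$ has a real entry. Otherwise $S$ tests $x$ with `forget`, and the publication is old exactly if $x$ is pinned.
- For an old publication, $S$ obtains the value by `query x`. For a new one, it first lets $S^*$ act at the hash node, and then calls `query x`. It never forgets that entry afterwards.

The marks are not shown to $S^*$. On abort, $S$ finishes arbitrarily.

Compare this with a play of $S^*$ in $G^*$, where the coin nodes are realized by running the original game with a private table $P$. Say that a *clash* occurs if a turn hashes a point outside $\operatorname{dom}B$ at which $S^*$ currently has a loose entry.

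The two experiments can be coupled to agree until a clash or an abort. The coupling maintains that the actual table is the disjoint union of $B$, $P$ and the real entries, and that a point outside $\operatorname{dom}B$ is pinned exactly if it lies in $\operatorname{dom}P$. Each test is then made at an absent or pinned point, so it leaves the table unchanged. Each sample of $S^*$ and each private answer of the game is fresh and uniform in both experiments.

In $G^*$, the record of $S^*$ is independent of the private run given $V$. By (L2) and the capacity bound, the probability of a clash is at most $r(q+1)\delta\le\eta/4$. This is where bounded capacity is needed, since $T\delta$ is large.

Finally, $\mu_A$ gives no mass to abort, so redistributing that mass cannot increase the distance to $\mu_A$. Hence $\mathrm{TV}(\mu_A,\mu_S)\le\eta$. The adversary $S$ makes at most $3T+2n$ oracle calls, where $n=O(m^6/\eta^3)$ and $T=O(m^{12}/\eta^8)$. This proves Theorem 5.2. ∎

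### 6.5 Random Permutations

Let $X=Y=\{0,1\}^\lambda$, and let both parties query a random permutation in either direction. The game never asks for a pair that it already knows. Tables are now partial injections, and samples are uniform among the unused values. In Definition 3.1, require SAMPLE and PIN in both directions, and replace the size bound $q$ by $q+k$.

The compressed permutation oracle of Carolan [2025] has one basis vector for each partial injection $J$. For $x\notin\operatorname{dom}J$, its operator $C_x$ exchanges $|J\rangle$ with the uniform superposition of the injective extensions $J[x\mapsto y]$. A forward query is $C_xO_xC_x$, and inverse queries are symmetric.

Let $\Delta(t,N)$ be the largest advantage with which $t$ queries distinguish this oracle from a random permutation. Carolan and Majenz [2026] show that constant advantage requires $t=\Omega(\sqrt N)$.

**Theorem 6.5.** *Let $q+k<N$. Suppose $g$ has a credit invariant for permutations with initial credit $\varepsilon$ and price $c\ge1/(N-q-k)$. Then every $q$-query quantum adversary satisfies*

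$$\mathbb E_{\mu_A}[g]\le\big(\sqrt\varepsilon+2(q+k)\sqrt{2c}\,\big)^2+k/N+\Delta(q+k,N).$$

*Proof.* Replace $\Phi$ by $\min(1,\Phi)$, which preserves all the rules.

Let both parties use $x\mapsto\pi(x\oplus a)\oplus b$ in place of $\pi$, for uniform $a$ and $b$. Stop with payoff $0$ if $\pi$ or $\pi^{-1}$ answers one of the game's queries with $0$. The shifted permutation is uniform and independent of $(a,b)$, so this lowers the expected payoff by at most $k/N$. Fix $a$ and $b$, and relabel the invariant accordingly.

Now use the compressed oracle, at a cost of $\Delta(q+k,N)$. The game queries with answer register $0$ and measures the result. An answer inconsistent with $L(s)$, which cannot occur for a true permutation, also ends the game with payoff $0$. Define $f_s(J)=\sqrt{\Phi(s,J\setminus L(s))}$ if $J\supseteq L(s)$, and $f_s(J)=1$ otherwise.

Consider the block of $J$ and its extensions at one point, in either direction. If $J\supseteq L(s)$, the mean square change of $f_s$ is at most $c$, as in Section 6.2. Otherwise at most one extension contains $L(s)$, so the mean square change is at most $1/(N-|J|)\le c$. Thus (1) holds.

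A query by the game consists of $C$, a readout, and $C$ again. An undefined entry reads as $0$, and branches that end with payoff $0$ can be discarded. On the remaining branches $f$ does not increase: this follows from PIN if $J\supseteq L(s)$, and from $f\le1$ otherwise. The induction of Section 6.2 now applies with $2(q+k)$ uses of $C$. ∎

## 7 Related Work

***Error credits and program logics.*** Expectation-preserving composition and amortized prices for hashing come from Aguirre et al. [2024]. Elton [Li et al. 2026] extends that logic to reason about unknown classical adversaries. Unruh [2019] and Barbosa et al. [2021] give logics with dedicated rules for quantum adversaries. Corollary 5.4 leaves the classical logic unchanged and extends the interface that must be verified.

***Lifting theorems.*** Yamakawa and Zhandry [2021] lift search bounds with a loss of $(2q+1)^{2k}$. Cojocaru et al. [2025] reduce to a $k$-query quantum adversary with a loss of $2^{2k}\binom{q+k}{k}^2$, for challenges independent of the oracle. Those results assume nothing about forgetting. Our stronger hypothesis gives a polynomial loss, which is impossible from ordinary classical security alone [Yamakawa and Zhandry 2022]. Bhaumik and Huang [2026] prove an indistinguishability lifting theorem for keyed oracles.

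Aaronson and Ambainis [2014] asked whether classical queries can approximate quantum acceptance probabilities on most oracles; see Cakan, Khurana and Tomer [2026] for a recent simulation theorem in this line. We instead reproduce entire interactions, which the separation above rules out for an ordinary oracle. The closest classical notion to forgetting that we know is state restoration [Ben-Sasson, Chiesa and Spooner 2016], in which a prover rewinds a verifier to obtain fresh challenges.

***Compressed oracles.*** Our model is due to Zhandry [2019]. Chiesa, Manohar and Spooner [2019] and Chung et al. [2021] derive quantum bounds from classical transition probabilities between sets of tables. They are the closest predecessors of Theorem 3.2, whose special case for indicator functions of tables is essentially their method. Ding and Zhandry [2026] give a further framework for describing what a quantum adversary knows.

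Lemma 6.2 is a real-valued analogue of the commutator bound of Don et al. [2022a]. Don et al. [2022b] analyze Merkle commitments in commit-and-open protocols, and Hamoudi, Liu and Sinha [2024] combine classical and quantum queries. Potentials constrained by squared differences also appear in dual learning graphs [Belovs and Rosmanis 2013]. What we add is that the value function of a forgetful adversary is always an admissible potential. This turns a technique for individual bounds into a simulation theorem.

***Heavy queries.*** The mediator follows the learners of Impagliazzo and Rudich [1989] and Barak and Mahmoody [2009], an approach also used with a quantum party by Austrin et al. [2022]. The two local estimates in Lemma 6.3 are forms of one-way-to-hiding [Ambainis, Hamburg and Unruh 2019] and adaptive reprogramming [Grilo et al. 2021]. Our mediator must also anticipate future hash calls, which is the reason for Lemma 6.4.

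## 8 Conclusions and Future Work

In a game with a classical program and classical messages, superposition queries to a random oracle can be simulated, up to inverse-polynomial error, by polynomially many classical queries and deletions. Amortized error credits give a sharp form of this transfer for visible states, and they also supply the proof of the general case.

Several questions remain. The exponents in Theorem 5.2 are probably far from optimal, and we have not extended that theorem to permutations. An efficient simulator for a useful class of games would allow computational assumptions. Finally, we do not know whether Proposition 4.1 has an analogue for union-bound proofs whose good histories are not closed under deletion.
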